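# A short convergence proof for sequential Monte Carlo minimization with large propagation radii

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sequential Monte Carlo; Stochastic optimization; Random search; Dynamic optimization

## Abstract

We give a short proof of Míguez's theorem that a sequential Monte Carlo minimization (SMCM) algorithm with sufficiently large propagation radii places a particle near the current cost minimizer with high probability. The proof uses the triangle inequality and the probability that independent samples all miss a ball.

The theorem was stated in two forms: as an iterated limit, and in terms of fixed thresholds for the sample sizes. For a bounded prior set and locally bounded dynamics, we prove both with explicit deterministic radii. The second form requires the propagation density to be positive locally uniformly in its center, as every admissible density of fixed shape is. For distances given by a norm, we also prove the first form with the particle-dependent radii of the original proof. Two examples show that the second form can fail without the uniformity condition, and can fail with the original radii.

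## 1. Introduction

We revisit the convergence of the algorithms introduced in [2] as cost-reference particle filters and extended by Míguez [1] under the name SMCM. They follow the minimizers of a time-varying cost by repeatedly selecting particles and moving them at random within balls of prescribed radii. The main result of [1], its Proposition 1, says that for sufficiently large radii the particle nearest to the minimizer converges to it in probability, whatever positive selection probabilities are used.

The proof in [1], which is the only one we know, introduces two assumptions and two lemmas on sequences of sets. It then constructs such a sequence from finite nets of particles and ends with Hoeffding's inequality. The later analysis in [3] concerns a different setting, in which the cost is matched to a state-space model and minimized by maximum a posteriori estimation.

The contribution of this paper is a direct argument. Each step of the algorithm is bounded, so all the particles stay within a deterministic distance of the minimizer. A large enough radius therefore puts the minimizer inside *every* propagation ball, and it no longer matters which particles are selected. No auxiliary sets, nets or concentration inequalities are needed. These radii are essentially the smallest for which the theorem holds in its stated generality. A further two-line estimate covers the radii used in [1].

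The probabilistic step is the classical calculation for random search [4,5]. Bounding a hitting probability uniformly over the parents is also standard in the theory of evolutionary algorithms [6]. As we recall it, [2] already argues at a fixed time from the assumption that balls around the minimizer have positive probability. The idea behind our Proposition 2, a gap that decreases by a fixed amount at each step, is from [1].

Sections 2 and 3 describe the setting, Section 4 states the results and Section 5 contains the examples. The proofs are in Appendix A.

## 2. Notation

The space $\mathbb R^n$ carries a proper distance $d$. By this we mean a metric that induces the usual topology and has compact closed balls, for instance the distance of any norm. We write $B(c,r)$ for the open ball with center $c$ and radius $r$, and $\ell$ for Lebesgue measure. We also set $d(x,\mathcal X)=\inf_{x'\in\mathcal X}d(x,x')$ and $u^+=\max\{u,0\}$. All functions that define the algorithm are Borel measurable.

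## 3. Sequential Monte Carlo minimization

### 3.1. Cost minimizers

The observations are fixed, so the costs $C_t$ are deterministic functions of the state path. For each $t\ge0$, choose a path that minimizes $C_t$ and let $x_t^o\in\mathbb R^n$ be its last state. We use only the fact that the sequence $\{x_t^o\}$ is deterministic.

### 3.2. Algorithm

The algorithm uses maps $a_t:\mathbb R^n\to\mathbb R^n$ and probability densities $\gamma(\cdot\,;c,r)$ that are positive and uniformly continuous on $B(c,r)$ and zero elsewhere.

1. **Initialization.** Draw particles $x_0^{(1)},\dots,x_0^{(M_0)}$ from a prior set $\mathcal X_0$.
2. **Recursive step.** At time $t\ge1$, form the *centers* $c_t^{(k)}=a_{t-1}(x_{t-1}^{(k)})$. Given the past, draw $x_t^{(1)},\dots,x_t^{(M_t)}$ independently from
$$
\rho_t(x)=\sum_{k=1}^{M_{t-1}}\zeta_t(k)\,\gamma(x;c_t^{(k)},r_t). \tag{1}
$$

This is Eq. (21) of [1]. The selection probabilities $\zeta_t(k)$ are positive and sum to one, and the radius $r_t$ is positive and finite. Both may depend on the past. As in [1], $\rho_t$ does not depend on $M_t$.

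The density $\rho_t$ is positive exactly on the open set
$$
\mathcal X_t=\bigcup_k B(c_t^{(k)},r_t).
$$

## 4. Asymptotic convergence

### 4.1. Two forms of convergence

The error studied in [1, Proposition 1] is that of the nearest particle,
$$
e_t=\min_k d(x_t^{(k)},x_t^o).
$$
That proposition asserts that $\lim_{t\to\infty}\lim_{M_t\to\infty}e_t=0$ in probability, and the text after it explains this limit in terms of thresholds. The two formulations are not equivalent, so we treat both.

- **(I) Iterated limit.** There is $t_0$ such that, for all $t>t_0$, all $\varepsilon>0$ and all fixed $M_0,\dots,M_{t-1}$, we have $\mathbb P(e_t\ge\varepsilon)\to0$ as $M_t\to\infty$. Thus the inner limit is already zero for $t>t_0$.
- **(T) Thresholds.** For all $\varepsilon>0$ and $\delta\in(0,1)$, there are $t_\varepsilon$ and integers $M_{s,\varepsilon,\delta}$, $s\ge0$, such that $\mathbb P(e_t<\varepsilon)>1-\delta$ whenever $t>t_\varepsilon$ and $M_s>M_{s,\varepsilon,\delta}$ for $s=0,\dots,t$.

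### 4.2. Assumptions and notations

Define
$$
A_t=d(a_t(x_t^o),x_{t+1}^o),\qquad
\omega_t(s)=\sup_{d(x,x_t^o)\le s}d(a_t(x),a_t(x_t^o)),\qquad
R_0=\sup_{x\in\mathcal X_0}d(x,x_0^o).
$$

**Assumption B.** The prior set is bounded, and each $a_t$ maps bounded sets to bounded sets. Hence $R_0$ and $\omega_t(s)$ are finite.

This is how the "finite" prior set and Assumption 3 of [1] are used there, in Eqs. (A.2), (A.14) and (A.18). We do not need Assumption 1 of [1], on images of Borel sets. Its Assumption 2, that $A_t<A$ for all $t$, serves here only to make the radii computable.

**Assumption U.** For each $r$, the function $(x,c)\mapsto\gamma(x;c,r)$ is bounded away from zero on compact subsets of $\{(x,c):d(x,c)<r\}$.

This is automatic when the density has a fixed shape, $\gamma(x;c,r)=\gamma(x-c;0,r)$, because a positive continuous function has a positive minimum on a compact set. It holds for the uniform and truncated Gaussian densities used in [1]. The dependence of $\gamma$ on $c$ is left unspecified in [1]. We need Assumption U only for (T), and Section 5.2 shows that it cannot be omitted.

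Given deterministic radii, define the finite numbers
$$
L_t=A_{t-1}+\omega_{t-1}(R_{t-1}),\qquad R_t=L_t+r_t,\qquad t\ge1. \tag{2}
$$
The number $L_t$ involves only the earlier radii, so one can always choose a finite $r_t>L_t$.

### 4.3. Asymptotic convergence in probability

The following is Proposition 1 of [1], with "sufficiently large" made explicit.

**Proposition 1.** *Suppose that*

- *the sequence $\{x_t^o\}$ is fixed and Assumption B holds,*
- *the particles are drawn from (1), and*
- *the radii are deterministic and satisfy $r_t>L_t$ for all $t>t_0$, for some $t_0\ge0$.*

*Then (I) holds. If Assumption U also holds, then for all $t>t_0$ and $\varepsilon>0$ there is $p_{t,\varepsilon}>0$, independent of all sample sizes and selection probabilities, such that*
$$
\mathbb P(e_t\ge\varepsilon)\le \exp(-p_{t,\varepsilon}M_t). \tag{3}
$$
*In that case (T) holds with $t_\varepsilon=t_0$, with thresholds $\lceil p_{t,\varepsilon}^{-1}\log(1/\delta)\rceil$ for $t>t_0$ and $1$ for $t\le t_0$.*

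Choosing the radii requires only upper bounds on $R_0$, $A_t$ and $\omega_t$. For example, if $A_t<A$ and the maps $a_t$ are 1-Lipschitz, one may take $r_1=R_0+A$ and $r_{t+1}=2r_t+A$.

The proof in [1] chooses the radii from the particles. They may be much smaller than $L_t$, and the balls need not reach the minimizer at first. To cover this choice too, put
$$
g_t=d(x_t^o,\mathcal X_t),\qquad D_t=\min_k d(a_t(x_t^{(k)}),a_t(x_t^o)).
$$

**Proposition 2.** *Suppose that $d$ comes from a norm, that the particles are drawn from (1), and that for some constant $K>0$ the radii satisfy*
$$
r_{t+1}\ge A_t+D_t-g_t+K\qquad\text{for all }t\ge0. \tag{4}
$$
*Then (I) holds with $t_0=\lceil g_0/K\rceil$. Assumptions B and U are not needed.*

To compare (4) with [1], let
$$
\eta_t=\sup_{x\in\mathcal X_t}\min_k d(x,x_t^{(k)}),\qquad
W_t=\sup_{d(x,x')<2\eta_t}d(a_t(x),a_t(x')).
$$
The rule (A.26) of [1], with the uniform margin $K>0$ used there, is
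$$
r_{t+1}\ge A_t+W_t+\Delta_{t+1}+K. \tag{5}
$$
Here $\Delta_{t+1}$ is the distance-increment bound of [1, Eq. (A.3)], which satisfies $d(a_t(x_t^o),a_t(\mathcal X_t))\le g_t+\Delta_{t+1}$. Every point of $a_t(\mathcal X_t)$ is within $W_t$ of the image of a particle. Hence $D_t\le W_t+g_t+\Delta_{t+1}$, and (5) implies (4).

The norm enters only through the identity $d(x,B(c,r))=(d(x,c)-r)^+$. The first inequality in the proof of [1, Lemma 1] tacitly uses a property of the same kind.

## 5. Examples

These examples explain the hypotheses of Proposition 1 and are not used in its proof. In both, $n=1$, $d$ is the usual distance, $x_t^o=0$, and the initial particles are independent and uniform on $\mathcal X_0=(-1,1)$.

At each step one particle is *favored*. Every other particle has selection probability $M_{t-1}^{-2}$, and the favored one has the remaining mass. We use two facts.

- By the union bound, all particles at time $t$ have the favored parent with probability at least $1-M_t/M_{t-1}$.
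- With the earlier sample sizes fixed, $\eta_s\to0$ in probability as $M_s\to\infty$. Indeed, given the past, $\mathcal X_s$ is a finite union of open intervals as short as we please. Each has positive probability, so all are hit with probability tending to one.

### 5.1. The size of the radii

Let $a_t(x)=x$, let $\gamma$ be uniform, and favor the rightmost particle. Assumptions B and U hold, as do Assumptions 1–3 of [1]. Here $L_t=1+r_1+\dots+r_{t-1}$, and we keep this notation when the radii depend on the particles.

Fix $t$, $M_t$ and $\beta>0$. Choose $M_0,\dots,M_{t-1}$ in turn, above any prescribed thresholds, so that $\mathbb P(\eta_s\ge\beta)\le\beta$ for each $s<t$ and $M_{t-1}\ge M_t/\beta$.

The rightmost particle $u_s$ at time $s$ satisfies $u_0\ge1-\eta_0$ and $u_s\ge u_{s-1}+r_s-\eta_s$. Therefore, with probability at least $1-(t+1)\beta$,
$$
\max_{s<t}\eta_s<\beta\qquad\text{and}\qquad \min_k x_t^{(k)}>L_t-r_t-t\beta. \tag{6}
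$$
Since $\beta$ is arbitrary, this has two consequences.

*Deterministic radii.* Property (T) forces $r_t\ge L_t-\varepsilon$ for all $t>t_\varepsilon$. So in this example $r_t>L_t$ is sufficient for (T), and $\liminf_t(r_t-L_t)\ge0$ is necessary. In particular, the radii must grow at least geometrically.

*The radii of [1].* The choice $r_{s+1}=2\eta_s+1$ satisfies (5) with $K=1$, since $A_s=\Delta_{s+1}=0$ and $W_s=2\eta_s$. On the event (6), every particle at time $t$ exceeds $t-1-(t+2)\beta$. Hence for $\varepsilon=\delta=1/2$ no thresholds work at any $t\ge2$. Thus (T) fails, although (I) holds by Proposition 2. The reason is that the hitting probability in [1, Eq. (A.19)] depends on the earlier particles and sample sizes.

### 5.2. Dependence of the density on its center

Let $a_t(x)=2+\sin x$. Let $\gamma(\cdot\,;c,r)$ be the Gaussian density with mean $c$ and standard deviation $\sigma(c)$, truncated to $(c-r,c+r)$, where $\sigma(c)=|c-2|$ for $c\ne2$ and $\sigma(2)=1$. Favor the particle whose image is closest to $2$. All the conditions listed in [1, Section 4.2] hold, and so does Assumption B.

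Take any radii $r_s\ge2$ and any $t\ge2$. Let $M_{t-1}\to\infty$ with the other sample sizes fixed. The set $\mathcal X_{t-1}$ contains an interval of length $4$, and hence a zero of the sine. The favored center therefore tends to $2$ in probability. It differs from $2$ almost surely, so the corresponding standard deviation tends to zero.

It follows that all $M_t$ particles at time $t$ tend to $2$ in probability, and $\mathbb P(e_t<1)\to0$. Without Assumption U, therefore, (T) can fail however large the radii are.

## 6. Conclusions

We have obtained the convergence theorem of [1] from a deterministic bound on the positions of the particles and an exact formula for the probability of missing a ball.

- Under Assumption B, the radii $r_t>L_t$ give the iterated limit. Adding Assumption U gives the threshold form, with an exponential bound that is uniform over selection rules and earlier sample sizes.
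- For distances given by a norm, the particle-dependent radii of [1] give the iterated limit, but in general not the threshold form.

## Appendix A. Proofs

### A.1. The probability of a miss

Let $q_t=\int_{B(x_t^o,\varepsilon)}\rho_t(x)\,dx$. Given the past, the $M_t$ particles miss $B(x_t^o,\varepsilon)$ independently, each with probability $1-q_t$. Therefore
$$
\mathbb P(e_t\ge\varepsilon)=\mathbb E\big[(1-q_t)^{M_t}\big]. \tag{A.1}
$$
If $d(x_t^o,\mathcal X_t)=0$, then $B(x_t^o,\varepsilon)\cap\mathcal X_t$ is a nonempty open set on which $\rho_t>0$, so $q_t>0$. By dominated convergence in (A.1), *property (I) holds as soon as $d(x_t^o,\mathcal X_t)=0$ almost surely for all $t>t_0$.*

### A.2. Proof of Proposition 1

The initial particles are within $R_0$ of $x_0^o$. If all particles at time $t-1$ are within $R_{t-1}$ of $x_{t-1}^o$, the triangle inequality gives
$$
d(c_t^{(k)},x_t^o)\le\omega_{t-1}(R_{t-1})+A_{t-1}=L_t\qquad\text{for all }k. \tag{A.2}
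$$
All particles at time $t$ are then within $L_t+r_t=R_t$ of $x_t^o$. By induction, (A.2) holds almost surely for every $t\ge1$. For $t>t_0$ we have $r_t>L_t$, so $x_t^o\in\mathcal X_t$. This proves (I).

Now let Assumption U hold, fix $t>t_0$, and put $b=\min\{\varepsilon,(r_t-L_t)/2\}$. The pairs $(x,c)$ with $d(x,x_t^o)\le b$ and $d(c,x_t^o)\le L_t$ form a deterministic compact set on which $d(x,c)<r_t$. On this set $\gamma(x;c,r_t)\ge m$ for some constant $m>0$.

By (A.2), every component density of the mixture (1) is at least $m$ on $B(x_t^o,b)$, and hence so is $\rho_t$. Thus
$$
q_t\ge p_{t,\varepsilon}:=m\,\ell(B(x_t^o,b))>0,
$$
and (A.1) gives (3). The right side of (3) is less than $\delta$ when $M_t>p_{t,\varepsilon}^{-1}\log(1/\delta)$, which proves (T). ∎

### A.3. Proof of Proposition 2

Some center at time $t+1$ is within $D_t+A_t$ of $x_{t+1}^o$, and the ball of radius $r_{t+1}$ around it lies in $\mathcal X_{t+1}$. By (4),
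$$
g_{t+1}\le(D_t+A_t-r_{t+1})^+\le(g_t-K)^+.
$$
Hence $g_t=0$ for all $t\ge g_0/K$, and (I) follows from Section A.1. ∎
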